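\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{\normalfont\textsc{Algorithm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{A multiscale proximal point method for global equilibria of
Nash-Cournot models with nonconvex cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When production costs are nonconvex, a stationary point of a Nash-Cournot model
can be far from an equilibrium. For an affine price and Lipschitz marginal
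costs, the splitting proximal point method of Quoc and Muu finds an
$\eps$-stationary point with $O(\eps^{-2})$ evaluations of the costs. We give a
deterministic method that needs $O(\eps^{-1/2})$ evaluations. Its output is
$\eps$-stationary and is also an approximate \textit{global} equilibrium: no firm
gains more than $\eps$ per unit by any change of its production. For strategy
sets of a given diameter, the bound is independent of the number of firms. It
improves to $O(\eps^{-1/\nu})$ when the costs have $\nu$ bounded derivatives. Lower
bounds show that these exponents are optimal for computing global equilibria,
even among randomized methods.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a Nash-Cournot model, $n$ firms choose how much of a commodity to produce, and
the price falls as the total supply grows. With an affine price and convex costs,
the equilibria are the solutions of a convex program. The complexity of much more
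general models with convex costs is now known in detail (see, e.g., \cite{HM}).

Economies of scale lead to nonconvex costs. For an affine price and bounded
capacities an equilibrium still exists \cite{Novshek}, and the game has a potential
function \cite{MS,Slade}, but first order conditions no longer identify the
equilibria. A global optimization method for piecewise concave costs was proposed
in \cite{MNQ}. The work closest to ours is that of Quoc and Muu \cite{QM}, who
allow any costs with $L_h$-Lipschitz derivatives. By their main theorem
\cite[Theorem~5.1]{QM}, a splitting proximal point method reduces the stationarity
residual to $O(1/\sqrt N)$ in $N$ iterations, and its limit points are stationary.
With their constant step, an $\eps$-stationary point costs
\begin{equation}\label{eq:old}
O\big((L_h+(n-1)\beta)\,\Delta\,\eps^{-2}\big)
\end{equation}
evaluations, where $-\beta$ is the slope of the price and $\Delta$ is the initial gap
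of the potential. Later results include convergence of such methods to a single
stationary point under the Kurdyka-{\L}ojasiewicz inequality \cite{ABS}, stochastic
gradient schemes for nonconvex potential games \cite{Xiao}, and the computation of
$O(1/n)$-equilibria in large nonconvex aggregative games \cite{LOW}.

General methods of nonconvex optimization can also be applied to the potential.
For arbitrary functions with Lipschitz gradient in high dimension, the order
$\eps^{-2}$ is optimal \cite{CDHS}. On a cube of fixed dimension $n$ one can do better
\cite{BM,HZ,Vavasis93}. The optimal exponent of $1/\eps$ is $1/2$ for $n=2$ \cite{HZ}
and is larger for every $n\ge3$. Ou, Paudice and Wang \cite{OPW} showed that it
equals $2(n-1)/(n+1)$ for deterministic methods if $n\ge4$, and $2n/(n+4)$ for
randomized methods if $n\ge6$. With a Lipschitz Hessian, the deterministic exponent
is $3(n-1)/(2n+4)$ for $n\ge3$ \cite{SB}. These results give only stationary points,
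and they do not use the separability of the costs. The direct way to use
separability is to tabulate each cost once on a uniform grid of $N$ points. This
determines the potential up to $O(N^{-2})$, but its gradient only up to $O(N^{-1})$,
so it gives the exponent $1$ for stationarity.

This paper obtains the exponent $1/2$ for every $n$, together with a global
conclusion. If the set of strategy profiles has diameter at most $R$, then
\begin{equation}\label{eq:new}
O\Big(1+\sqrt{(L_h+2\beta)R/\eps}\Big)
\end{equation}
evaluations give a point that is both $\eps$-stationary and a global
$\eps$-equilibrium (Theorem~\ref{th:main}). The rate $O(1/\sqrt N)$ thus becomes
$O(1/N^2)$, the rate that accelerated methods attain for the gradient norm of a
\textit{convex} function (see \cite{LOZ}). Unbounded strategy sets are also covered.
In terms of $\Delta$, the bound is $O(\ln(2n)(1+\sqrt{(L_h+2\beta)\Delta}/\eps))$, which
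should be compared with \eqref{eq:old}. Smoother costs give smaller exponents
(Theorem~\ref{th:smooth}), and none of these exponents can be lowered for global
equilibria (Theorem~\ref{th:lower}). We are not aware of an earlier method that
reaches stationarity within the bound \eqref{eq:new} for this model.

The method uses several known ideas. Its target is a point of the kind provided
by Ekeland's variational principle \cite{Ekeland}. Accumulating quadratic terms
centered at successive approximate minimizers is the construction of Borwein and
Preiss \cite{BP}. With growing weights, it is the recursive or accumulative
regularization of \cite{AZ,Foster,LOZ}. Refining a grid on a shrinking region is
used in convex separable optimization \cite{HS} and in the trapping methods
\cite{BM,HZ}, and dynamic programming is a classical tool for separable allocation
problems \cite{Bellman}. Our contribution is to show that the resulting
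\textit{nonconvex} proximal subproblems can be solved globally, to the accuracy
required, on graded grids whose total size per firm is bounded by \eqref{eq:new}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:concepts} compares
three notions of approximate solution. Section~\ref{sec:grid} studies one proximal
step on a grid. Section~\ref{sec:alg} contains the algorithm, its convergence and
the lower bounds. Section~\ref{sec:examples} gives two examples.

\section{Variational inequality and potential formulation}\label{sec:model}
Firm $i$ chooses its production $x_i$ in a closed interval $C_i\subseteq\R$, which may be
unbounded. We assume that $C_i$ is not a single point, since a firm with fixed
production only shifts the price. Put $C:=C_1\times\dots\times C_n$ and
$\sigma(x):=\sum_ix_i$. The profit of firm $i$ is
\[
f_i(x):=x_i\big(\alpha-\beta\sigma(x)\big)-h_i(x_i),
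\]
where $\beta>0$ and $h_i$ is its cost. We write $x[i,t]$ for the vector $x$ with $x_i$
replaced by $t$. A point $x\in C$ is a (global) Nash equilibrium if
$f_i(x[i,t])\le f_i(x)$ for all $i$ and all $t\in C_i$. With
\[
F_i(x):=\beta\sum_{j\ne i}x_j-\alpha,\qquad \varphi_i(t):=\beta t^2+h_i(t),
\]
we have $f_i(x)=-x_iF_i(x)-\varphi_i(x_i)$. Hence the equilibria are the solutions $x\in C$
of the mixed variational inequality
\begin{equation}\label{eq:MVI}
F(x)^T(y-x)+\sum_{i=1}^n\big[\varphi_i(y_i)-\varphi_i(x_i)\big]\ge0
\quad\text{for all }y\in C.
\end{equation}
Let $\norm{\cdot}$ be the Euclidean norm and $h(x):=\sum_ih_i(x_i)$. The potential is
\[
\gamma(x):=q(x)+h(x),\qquad
q(x):=\tfrac\beta2\sigma(x)^2+\tfrac\beta2\norm{x}^2-\alpha\sigma(x).
\]
The function $q$ is convex, and expanding the square gives
\begin{equation}\label{eq:exact}
\gamma(x[i,t])-\gamma(x)=F_i(x)(t-x_i)+\varphi_i(t)-\varphi_i(x_i)
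=f_i(x)-f_i(x[i,t]).
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A1)] Each $h_i$ is differentiable on $C_i$, and $h_i'$ is Lipschitz with constant
$L_h>0$.
\item[(A2)] $\underline\gamma:=\inf_C\gamma>-\infty$.
\end{itemize}
In \cite{QM} a level set of $\gamma$ is assumed bounded, which implies (A2) and the
existence of a minimizer. The potential there is written with $-h$ and an
additional linear term. This is the same class of problems, because (A1) is
unaffected by these changes.

Assumption (A1) implies
\begin{equation}\label{eq:taylor}
|h(y)-h(x)-\nabla h(x)^T(y-x)|\le\tfrac{L_h}2\norm{y-x}^2,\qquad x,y\in C.
\end{equation}
We also fix a number $L\ge0$ such that
\begin{equation}\label{eq:L}
\varphi_i(t)-\tfrac L2t^2\ \text{ is concave on }C_i,\qquad i=1,\dots,n.
\end{equation}
The choice $L=L_h+2\beta$ is always valid. For concave costs one can take $L=2\beta$.

The data $\alpha,\beta,C,L_h,L$ are known. One \textit{evaluation} at $x\in C$ returns
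$h_i(x_i)$ and $h_i'(x_i)$ for $i=1,\dots,n$. An iteration of the method of \cite{QM} with
constant step uses the derivatives from one evaluation. Our method uses only the
values, except in its last step. Arithmetic operations are counted over the reals.

\section{Global equilibria and stationary points}\label{sec:concepts}
\begin{definition}\label{de:points}
Let $\eps\ge0$. A point $x\in C$ is called
\begin{itemize}
\item[a)] \textit{$\eps$-stationary} if $\nabla\gamma(x)^T(y-x)\ge-\eps\norm{y-x}$ for all $y\in C$;
\item[b)] a \textit{global $\eps$-equilibrium} if $f_i(x[i,t])-f_i(x)\le\eps|t-x_i|$ for all
$i$ and all $t\in C_i$;
\item[c)] an \textit{$\eps$-Ekeland point} if $\gamma(y)\ge\gamma(x)-\eps\norm{y-x}$ for all $y\in C$.
\end{itemize}
\end{definition}

Notion a) is the one used in \cite{QM}. Notion b) controls deviations of every
size. If $C_i$ has length $D$, it bounds the possible gain of firm $i$ by $\eps D$. The
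third notion implies the other two.

\begin{proposition}\label{pr:ekeland}
Every $\eps$-Ekeland point is $\eps$-stationary and is a global $\eps$-equilibrium. If
$z^j$ is an $\eps_j$-Ekeland point and $\eps_j\to0$, then every limit point of $\{z^j\}$
minimizes $\gamma$ on $C$ and solves \eqref{eq:MVI}.
\end{proposition}

\begin{proof}
Apply c) at $x+t(y-x)$, divide by $t$ and let $t\downarrow0$ to get a). Apply c) at
$x[i,t]$ and use \eqref{eq:exact} to get b). By continuity, a limit point of $\{z^j\}$
satisfies c) with $\eps=0$, and therefore b) with $\eps=0$.
\end{proof}

\section{Grid mapping and its properties}\label{sec:grid}
In this section we fix a center $x\in C$, a radius $r>0$, a weight $\lambda>0$ and a function
\begin{equation}\label{eq:Gamma}
\Gamma(y):=\gamma(y)+\sum_{i=1}^np_i(y_i),
\end{equation}
where the $p_i$ are known quadratic polynomials with $0\le p_i''\le4\lambda$. Our aim is to
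minimize $\Gamma$ approximately from few values of the costs.

Let $J_i:=C_i\cap[x_i-r,x_i+r]$, let $\ell_i>0$ be its length, and put
\[
\kappa:=\frac{\norm{\ell}}r,\qquad \rho_i:=\frac{\ell_i}\kappa,\qquad
\theta:=\frac14\sqrt{\frac{\lambda}{L+4\lambda}},\qquad
m:=\left\lceil\frac{\ln(1+\kappa)}{\ln(1+\theta)}\right\rceil .
\]
Then
\begin{equation}\label{eq:kappa}
\norm{\rho}=r,\qquad \theta\le\tfrac18,\qquad
\kappa\le\min\{2\sqrt n,\ (\diam C)/r\}.
\end{equation}
Let $G_i$ consist of the projections onto $J_i$ of the points
\begin{equation}\label{eq:grid}
x_i\pm\rho_i\big((1+\theta)^j-1\big),\qquad j=0,\dots,m,
\end{equation}
and put $G:=G_1\times\dots\times G_n$. The mesh grows with the distance from $x_i$. Since
the coordinates of a point in a Euclidean ball cannot all be far from the center,
this keeps the total rounding error independent of $n$.

\begin{lemma}\label{le:round}
Each $G_i$ has at most $3+(18+9\sqrt{L/\lambda})\ln(1+\kappa)$ points. For every $z\in C$ with
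$\norm{z-x}\le r$ there is $\bar z\in G$ such that
\[
\norm{\bar z-x}\le2r\qquad\text{and}\qquad
\Gamma(\bar z)\le\Gamma(z)+\tfrac1{32}\lambda r^2.
\]
\end{lemma}

\begin{proof}
We have $|G_i|\le2m+1$, $\ln(1+\theta)\ge\theta/(1+\theta)\ge8\theta/9$ and
$1/\theta\le8+4\sqrt{L/\lambda}$. This gives the first claim.

Since $\rho_i((1+\theta)^m-1)\ge\rho_i\kappa=\ell_i$, both endpoints of $J_i$ belong to $G_i$. The
points \eqref{eq:grid} with the same sign and with indices $j$ and $j+1$ are at distance
$\theta\rho_i(1+\theta)^j$, and every $t$ between them satisfies
$|t-x_i|+\rho_i\ge\rho_i(1+\theta)^j$. Hence $z_i\in J_i$ lies in an interval with endpoints in
$G_i$ and of length $\delta_i\le\theta(|z_i-x_i|+\rho_i)$. By \eqref{eq:kappa},
$\norm{\delta}\le2\theta r\le r$.

If $g(t)-\frac c2t^2$ is concave on $[a,b]$, where $c\ge0$, then this function lies above
its chord. Thus, for $t\in[a,b]$,
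\[
\min\{g(a),g(b)\}\le g(t)+\tfrac c2(t-a)(b-t)\le g(t)+\tfrac c8(b-a)^2.
\]
By \eqref{eq:exact} and \eqref{eq:L}, this applies with $c=L+4\lambda$ to $\Gamma$ as a function
of any one coordinate. Move the coordinates of $z$, one after another, to the better
endpoint of their intervals. The resulting point $\bar z\in G$ satisfies
$\norm{\bar z-x}\le r+\norm{\delta}\le2r$ and
\[
\Gamma(\bar z)-\Gamma(z)\le\tfrac18(L+4\lambda)\norm{\delta}^2
\le\tfrac12(L+4\lambda)\theta^2r^2=\tfrac1{32}\lambda r^2.\qedhere
\]
\end{proof}

It will be useful to allow inexact costs. We call numbers $\tilde h_i(t)$, $t\in G_i$,
\textit{admissible values} if
\begin{equation}\label{eq:admissible}
|\tilde h_i(t)-h_i(t)|\le\tfrac{\lambda}{256}\big(|t-x_i|+\rho_i\big)^2 .
\end{equation}
The exact values are admissible, and $\max_i|G_i|$ evaluations supply all of them.
Let $\tilde\Gamma:G\to\R$ be the function \eqref{eq:Gamma} with $\tilde h_i$ in place of $h_i$.

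The set $G$ has exponentially many points. To search it, we split the coupling
term among the firms and obtain a shortest path problem.

\begin{lemma}\label{le:dp}
Given admissible values, one can compute in
$O\big((1+n^{3/2}\sqrt{\beta/\lambda})\sum_i|G_i|\big)$ operations a point $s\in G$ such that
\begin{equation}\label{eq:dp}
\tilde\Gamma(s)\le\tilde\Gamma(y)+\tfrac1{32}\lambda r^2
\quad\text{for all }y\in G\text{ with }\norm{y-x}\le2r.
\end{equation}
\end{lemma}

\begin{proof}
Put $a_i(t):=\tilde h_i(t)+p_i(t)+\frac\beta2t^2+(\beta\sigma(x)-\alpha)t$. For $y\in G$ and $v:=y-x$,
\[
\tilde\Gamma(y)=\sum_ia_i(y_i)+\tfrac\beta2\sigma(v)^2-\tfrac\beta2\sigma(x)^2 .
\]
Let $\eta:=\frac r{4n}\sqrt{\lambda/\beta}$, and let $T$ be the set of integer multiples of $\eta$ of
absolute value at most $2\sqrt n\,r+\eta$. Then $|T|\le16n^{3/2}\sqrt{\beta/\lambda}+3$. For
$w_0,\dots,w_n\in T$ with $w_0=w_n=0$, define
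\[
H(y,w):=\sum_{i=1}^n\Big[a_i(y_i)+\tfrac{n\beta}2(v_i-w_i+w_{i-1})^2\Big]
-\tfrac\beta2\sigma(x)^2 .
\]
The numbers $v_i-w_i+w_{i-1}$ sum to $\sigma(v)$, so $H(y,w)\ge\tilde\Gamma(y)$ by the
Cauchy-Schwarz inequality.

Suppose that $\norm{v}\le2r$. Put $\bar v:=\sigma(v)/n$ and $w_i^*:=\sum_{j\le i}(v_j-\bar v)$. Then
$w_0^*=w_n^*=0$ and $|w_i^*|\le\sqrt n\norm{v}\le2\sqrt n\,r$. Rounding gives
$w_i=w_i^*+e_i\in T$ with $|e_i|\le\eta/2$ and $e_0=e_n=0$. The differences $e_i-e_{i-1}$ sum
to zero, so
\[
\sum_i(v_i-w_i+w_{i-1})^2=n\bar v^2+\sum_i(e_i-e_{i-1})^2\le\frac{\sigma(v)^2}n+n\eta^2 .
\]
For this $w$ we get
$H(y,w)\le\tilde\Gamma(y)+\frac12n^2\beta\eta^2=\tilde\Gamma(y)+\frac1{32}\lambda r^2$. Therefore the
$y$-part $s$ of any minimizer of $H$ satisfies \eqref{eq:dp}.

To minimize $H$, set $V_0(0):=0$ and $V_0:=+\infty$ elsewhere on $T$. For $i=1,\dots,n$ let
\begin{align*}
U_i(\xi)&:=\min_{w\in T}\Big\{V_{i-1}(w)+\tfrac{n\beta}2(\xi-w)^2\Big\},&&\xi\in\R,\\
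V_i(w)&:=\min_{t\in G_i}\big\{a_i(t)+U_i(w-t+x_i)\big\},&&w\in T.
\end{align*}
Then $\min H=V_n(0)-\frac\beta2\sigma(x)^2$, and a minimizer is recovered by backtracking.
The function $U_i(\xi)-\frac{n\beta}2\xi^2$ is the lower envelope of at most $|T|$ lines with
sorted slopes. One scan builds this envelope in $O(|T|)$ operations, as in
\cite{FH}. For each $t\in G_i$, one more scan evaluates it at the sorted points
$w-t+x_i$, $w\in T$. Stage $i$ thus takes $O(|T||G_i|)$ operations.
\end{proof}

We denote the point $s$ by $S(\Gamma;x,r,\lambda)$ and call $S$ the \textit{grid mapping}. Under
a growth condition it nearly minimizes $\Gamma$ on the whole of $C$. No convexity is needed.

\begin{lemma}\label{le:step}
Suppose that $\Gamma$ attains its minimum $\Gamma^*$ on $C$ and that
\begin{equation}\label{eq:growth}
\Gamma(y)\ge\Gamma^*+\lambda\big(\norm{y-x}^2-r^2\big)\quad\text{for all }y\in C.
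\end{equation}
Then, for any admissible values, $s=S(\Gamma;x,r,\lambda)$ satisfies
$\Gamma(s)\le\Gamma^*+\frac18\lambda r^2$.
\end{lemma}

\begin{proof}
Put $E(y):=\Gamma(y)-\Gamma^*$. By \eqref{eq:growth}, a minimizer of $\Gamma$ lies within distance
$r$ of $x$. Lemma~\ref{le:round} gives $\bar z\in G$ with $\norm{\bar z-x}\le2r$ and
$E(\bar z)\le\lambda r^2/32$. For every $y\in G$, \eqref{eq:admissible}, \eqref{eq:kappa} and
\eqref{eq:growth} give
\[
|\tilde\Gamma(y)-\Gamma(y)|\le\tfrac\lambda{128}\big(\norm{y-x}^2+r^2\big)
\le\tfrac1{128}\big(E(y)+2\lambda r^2\big).
\]
Use this at $s$ and at $\bar z$ in the inequality
$\tilde\Gamma(s)\le\tilde\Gamma(\bar z)+\lambda r^2/32$, and multiply by $128$. We obtain
\[
127E(s)\le129E(\bar z)+8\lambda r^2\le13\lambda r^2,
\]
which proves the claim because $13/127<1/8$.
\end{proof}

\section{A multiscale proximal point algorithm and its convergence}\label{sec:alg}
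At each iteration the algorithm adds a proximal term with twice the previous
weight and divides the radius by four. With these ratios, the conclusion of
Lemma~\ref{le:step} at one iteration gives its hypothesis at the next.

\medskip
\noindent\rule{\textwidth}{1pt}
\begin{algorithm}\label{alg:main}
(The multiscale proximal algorithm)

\smallskip
\noindent\textbf{Initialization:} Given $x^0\in C$, $\eps>0$ and $R>0$, put
\[
\tau:=\eps/16,\qquad r_k:=4^{-k}R,\qquad\lambda_k:=2^k\tau/R .
\]
Let $K$ be the least integer $k\ge0$ with $L_hr_k\le\eps/2$.

\smallskip
\noindent\textbf{Iteration $k=0,\dots,K$:}
\begin{itemize}
\item[]\textit{Step 1}: Put $P_k(y):=\sum_{j=0}^k\lambda_j\norm{y-x^j}^2$ and
$\Gamma_k:=\gamma+P_k$.
\item[]\textit{Step 2}: Form the grids \eqref{eq:grid} for
$(x,r,\lambda)=(x^k,r_k,\lambda_k)$ and evaluate the costs on them.
\item[]\textit{Step 3}: Compute $x^{k+1}:=S(\Gamma_k;x^k,r_k,\lambda_k)$.
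\end{itemize}
\noindent\textbf{Final step:} Put $u:=x^{K+1}$ and return the minimizer $\hat x$ over $C$ of
\[
\psi(y):=q(y)+P_K(y)+h(u)+\nabla h(u)^T(y-u)+\tfrac{L_h}2\norm{y-u}^2 .
\]
\end{algorithm}
\noindent\rule{\textwidth}{1pt}
\medskip

Since $\sum_{j\le k}\lambda_j\le2\lambda_k$, the function $\Gamma_k$ has the form \eqref{eq:Gamma} with
$\lambda=\lambda_k$. The final step is one linearized proximal step of the type used in
\cite{QM}. Write $\Delta:=\gamma(x^0)-\underline\gamma$ and
\[
\omega:=\ln\Big(2+\min\Big\{\sqrt n,\ \frac{\diam C}R\Big\}\Big).
\]
Thus $\omega\le\ln3$ if $R\ge\diam C$, and $\omega\le\ln(2+\sqrt n)$ in all cases. Our main result
is the following.

\begin{theorem}\label{th:main}
Let {\rm(A1)} and {\rm(A2)} hold. Suppose that $\gamma$ has a minimizer on $C$ within
distance $R$ of $x^0$ (for instance, $R\ge\diam C$), or that $R\ge16\Delta/\eps$. Then the
output $\hat x$ of Algorithm~\ref{alg:main} satisfies $\norm{\hat x-x^0}\le\frac54R$ and
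\begin{equation}\label{eq:main}
\gamma(y)\ge\gamma(\hat x)-\eps\norm{y-\hat x}\quad\text{for all }y\in C.
\end{equation}
In particular, $\hat x$ is $\eps$-stationary and is a global $\eps$-equilibrium. The number
of evaluations is at most
\begin{equation}\label{eq:count}
N=O\left(\omega\left[\sqrt{\frac{LR}\eps}
+\ln^2\Big(2+\frac{L_hR}\eps\Big)\right]\right),
\end{equation}
and the number of other operations is
$O\big(nN(1+n^{3/2}\sqrt{\beta R/\eps})+n\ln n\big)$. The implied constants are absolute.

Under the first hypothesis on $R$, the outputs for any sequence of tolerances
tending to zero are bounded, and all their limit points are global Nash equilibria.
\end{theorem}

\begin{proof}
By (A2), each $\Gamma_k$ is coercive on $C$, so it attains its minimum $\Gamma_k^*$. We will use
\[
\lambda_kr_k=2^{-k}\tau,\qquad \lambda_{k+1}r_{k+1}^2=\tfrac18\lambda_kr_k^2 .
\]

\textit{The iterations.} We prove by induction that, for $k=0,\dots,K$,
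\begin{align}
\Gamma_k(y)&\ge\Gamma_k^*+\lambda_k\big(\norm{y-x^k}^2-r_k^2\big)
\quad\text{for all }y\in C,\label{eq:I1}\\
\Gamma_k(x^{k+1})&\le\Gamma_k^*+\tfrac18\lambda_kr_k^2.\label{eq:I2}
\end{align}
By Lemma~\ref{le:step}, \eqref{eq:I1} implies \eqref{eq:I2}. Evaluate $\Gamma_0$ at the given
minimizer of $\gamma$ under the first hypothesis on $R$, and at $x^0$ under the second. In
both cases
\begin{equation}\label{eq:start}
\Gamma_0^*\le\underline\gamma+\lambda_0R^2=\underline\gamma+\tau R .
\end{equation}
Since $\Gamma_0(y)\ge\underline\gamma+\lambda_0\norm{y-x^0}^2$, this gives \eqref{eq:I1} for $k=0$. If
\eqref{eq:I2} holds for some $k<K$, then
\begin{equation}\label{eq:chain}
\Gamma_{k+1}^*\le\Gamma_{k+1}(x^{k+1})=\Gamma_k(x^{k+1})
\le\Gamma_k^*+\tfrac18\lambda_kr_k^2=\Gamma_k^*+\lambda_{k+1}r_{k+1}^2 .
\end{equation}
Since $\Gamma_{k+1}(y)\ge\Gamma_k^*+\lambda_{k+1}\norm{y-x^{k+1}}^2$, we obtain \eqref{eq:I1} for $k+1$.

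\textit{The output nearly minimizes every $\Gamma_k$.} By \eqref{eq:taylor}, $\Gamma_K\le\psi$
on $C$, with equality at $u$. The function $\psi$ is $L_h$-strongly convex, so
\begin{equation}\label{eq:last}
\Gamma_K(\hat x)\le\psi(\hat x)\le\Gamma_K(u)-\tfrac{L_h}2\norm{\hat x-u}^2 .
\end{equation}
Using $\Gamma_k\le\Gamma_K$, then \eqref{eq:last}, \eqref{eq:I2} and \eqref{eq:chain}, we get
\begin{equation}\label{eq:all}
\Gamma_k(\hat x)\le\Gamma_k^*+\tfrac18\sum_{j=k}^K\lambda_jr_j^2
\le\Gamma_k^*+\tfrac17\lambda_kr_k^2,\qquad k=0,\dots,K.
\end{equation}
Together with \eqref{eq:I1}, this gives
$\norm{\hat x-x^k}\le\sqrt{8/7}\,r_k\le\frac54r_k$. Therefore
\begin{equation}\label{eq:gradP}
\norm{\nabla P_k(\hat x)}\le\tfrac52\sum_{j=0}^k\lambda_jr_j\le5\tau,\qquad k=0,\dots,K.
\end{equation}

\textit{Proof of \eqref{eq:main}.} Let $y\in C$ and $d:=\norm{y-\hat x}$. There are three cases.

If $d\ge R$, then \eqref{eq:all} and \eqref{eq:start} give
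\[
\gamma(\hat x)\le\Gamma_0(\hat x)\le\underline\gamma+\tfrac87\tau R\le\gamma(y)+\eps d.
\]

If $r_K\le d<R$, choose $k\le K$ with $r_k\le d<4r_k$. By \eqref{eq:all},
$\Gamma_k(\hat x)\le\Gamma_k(y)+\frac17\lambda_kr_k^2$. Expanding the quadratic $P_k$ at $\hat x$ and using
\eqref{eq:gradP}, we find
\begin{align}
\gamma(\hat x)-\gamma(y)&\le P_k(y)-P_k(\hat x)+\tfrac17\lambda_kr_k^2
\le5\tau d+2\lambda_kd^2+\tfrac17\lambda_kr_k^2\label{eq:middle}\\
&\le\big(5+8+\tfrac17\big)\tau d\le\eps d.\notag
\end{align}

Finally, let $d<r_K$. By \eqref{eq:last} and \eqref{eq:I2},
$\frac{L_h}2\norm{\hat x-u}^2\le\frac18\lambda_Kr_K^2$. Hence
\[
\big(2L_h\norm{\hat x-u}\big)^2\le(L_hr_K)(\lambda_Kr_K)\le\tfrac12\eps\tau=8\tau^2 .
\]
It follows that the vector
\[
\nabla\gamma(\hat x)-\nabla\psi(\hat x)
=\nabla h(\hat x)-\nabla h(u)-L_h(\hat x-u)-\nabla P_K(\hat x)
\]
has norm at most $3\tau+5\tau=\eps/2$. Optimality of $\hat x$ gives
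$\nabla\psi(\hat x)^T(y-\hat x)\ge0$, so $\nabla\gamma(\hat x)^T(y-\hat x)\ge-\eps d/2$. By the convexity
of $q$, \eqref{eq:taylor} and $L_hd\le\eps/2$,
\[
\gamma(y)-\gamma(\hat x)\ge-\tfrac\eps2d-\tfrac{L_h}2d^2\ge-\eps d .
\]
This proves \eqref{eq:main}. The statements on stationarity, equilibria and limit
points now follow from Proposition~\ref{pr:ekeland}.

\textit{The cost.} Let $\kappa_k$ be the value of $\kappa$ at iteration $k$. By \eqref{eq:kappa},
\begin{equation}\label{eq:kappak}
\ln(1+\kappa_k)\le\ln(2\cdot4^k)+\omega=O\big((k+1)\omega\big).
\end{equation}
By Lemma~\ref{le:round}, iteration $k$ makes
$O\big((k+1)\omega(1+2^{-k/2}\sqrt{LR/\eps})\big)$ evaluations. The final step makes one.
Since $\sum_k(k+1)2^{-k/2}<\infty$ and $K+1=O(\ln(2+L_hR/\eps))$, summation gives
\eqref{eq:count}. The operation count for the iterations follows from
Lemma~\ref{le:dp} and $\lambda_k\ge\eps/(16R)$. In the final step, the optimality
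conditions express each $\hat x_i$ as the projection onto $C_i$ of a decreasing affine
function of $\sigma(\hat x)$. Their sum is a monotone piecewise linear equation for
$\sigma(\hat x)$, which is solved by sorting its at most $2n$ breakpoints.
\end{proof}

With $L=L_h+2\beta$, the bracket in \eqref{eq:count} is $O(1+\sqrt{LR/\eps})$. The choices
$R\ge\diam C$ and $R=16\Delta/\eps$ then give the two bounds announced in
Section~\ref{sec:intro}. Under the hypothesis of \cite{QM}, one can take for $R$ any
bound on the diameter of the level set $\{x\in C\mid\gamma(x)\le\gamma(x^0)\}$.

\begin{remark}\label{re:unknown}
If only stationarity is required, neither $R$ nor $\Delta$ has to be known. Take
$L=L_h+2\beta$, run Algorithm~\ref{alg:main} with $R=2^j\eps/L$ for $j=0,1,\dots$, and test
each output for $\eps$-stationarity with one evaluation. The count \eqref{eq:count}
holds for every $R$, and the test succeeds at the latest when $R\ge16\Delta/\eps$. The
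total is $O(\ln(2n)(1+\sqrt{L\Delta}/\eps))$ evaluations under (A1) and (A2) alone. In
the same way, the total is $O(\ln(2n)(1+\sqrt{LR_*/\eps}))$ if $\gamma$ has a minimizer at
distance $R_*$ from $x^0$. The cost values are essential here: a deterministic method
that sees only derivatives needs $\Omega(\eps^{-2})$ evaluations for a fixed bound on
$\Delta$, already when $C=\R$ \cite{CBS}.
\end{remark}

\begin{remark}\label{re:kinks}
The iterations use only (A2), \eqref{eq:L} and the continuity of the costs. Under
these assumptions and the hypothesis on $R$, fix any $K$ and return
$\hat x:=x^{K+1}$. Then \eqref{eq:all} and \eqref{eq:gradP} still hold. Using
\eqref{eq:middle} with $k=K$ when $d<r_K$, we get
$\gamma(y)\ge\gamma(\hat x)-\eps\max\{\norm{y-\hat x},4^{-K}R\}$ for all $y\in C$. This covers
continuous concave costs with kinks.
\end{remark}

When the costs are smoother, most values on the grids can be interpolated.

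\begin{theorem}\label{th:smooth}
In addition to the hypotheses of Theorem~\ref{th:main}, suppose that each $h_i$ is
$\nu$ times continuously differentiable with $|h_i^{(\nu)}|\le M$ on $C_i$, where $\nu\ge3$
and $M>0$. Then a point satisfying \eqref{eq:main} can be computed with
\[
O\left(\Big(\frac{MR^{\nu-1}}\eps\Big)^{1/\nu}
+\omega\ln^2\Big(2+\frac{L_hR}\eps\Big)\right)
\]
evaluations, where the implied constant depends only on $\nu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:step}, the proof of \eqref{eq:main} is valid for any admissible
values in Step~2. Fix an iteration and a firm $i$, and use the notation of
Section~\ref{sec:grid}. Put $d_j:=2^j\rho_i$ and cover $J_i$ by the intervals
\[
I_j^\pm:=\{t\in J_i\mid d_j\le\pm(t-x_i)+\rho_i\le2d_j\},\qquad j\ge0.
\]
The interval $I_j^\pm$ has length at most $d_j$. If it is nonempty, then
$d_j\le\min\{r,\ell_i\}+\rho_i$, so $d_j\le2r$ and $2^j\le1+\kappa$. We discard the intervals that
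are empty or a single point; the others still cover $J_i$. Divide $I_j^\pm$ into
\[
m_j:=\big\lceil(256Md_j^{\nu-2}/\lambda)^{1/\nu}\big\rceil
\]
equal parts. On each part, interpolate $h_i$ at $\nu$ equally spaced points by a
polynomial of degree less than $\nu$. By the Lagrange remainder formula, the error at
$t\in I_j^\pm$ is at most
\[
M(d_j/m_j)^\nu\le\tfrac\lambda{256}d_j^2\le\tfrac\lambda{256}(|t-x_i|+\rho_i)^2 .
\]
The interpolated values are therefore admissible.

Since $\nu>2$, the numbers $d_j^{(\nu-2)/\nu}$ grow geometrically in $j$. Hence the firm
needs $O\big((Mr^{\nu-2}/\lambda)^{1/\nu}+1+\ln(1+\kappa)\big)$ nodes, and one evaluation serves one
node of every firm. At iteration $k$ we have
$Mr_k^{\nu-2}/\lambda_k\le2^{-k}\cdot16MR^{\nu-1}/\eps$. Summing over $k\le K$ and using
\eqref{eq:kappak} completes the proof.
\end{proof}

We now show that the exponents are optimal. The proof is the classical argument
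of hiding a bump in an unexplored cell \cite{NY}.

\begin{theorem}\label{th:lower}
For every integer $\nu\ge2$ there is $c_\nu>0$ with the following property. Given
$n\ge1$ and $\alpha,\beta,M,R,\eps>0$, there are a box $C\ni0$ with $\diam C\le R$ and a finite
family of smooth costs with $|\varphi_i^{(\nu)}|\le M$ and $\gamma(0)-\underline\gamma\le\eps R$ for which the
following holds. If a possibly randomized method makes at most $N$ evaluations and,
on each member of the family, returns a global $\eps$-equilibrium with probability at
least $1/2$, then
\[
N\ge c_\nu\Big(\frac{MR^{\nu-1}}\eps\Big)^{1/\nu}-2 .
\]
This remains true if an evaluation returns the derivatives of all orders.
\end{theorem}

\begin{proof}
Fix a smooth function $\chi:\R\to[0,1]$ with compact support in $(0,1)$ and maximum $1$.
Put $A:=\max|\chi^{(\nu)}|$, $c_\nu:=\frac14A^{-1/\nu}$ and
$m:=\lfloor2c_\nu(MR^{\nu-1}/\eps)^{1/\nu}\rfloor$. We may assume $m\ge1$, since otherwise the
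claimed bound is negative. Let $C_1:=[0,R/2]$ and $C_i:=[0,R/(2\sqrt n)]$ for $i\ge2$. Put
$\delta:=R/(2m)$ and
\[
b_0:=0,\qquad b_j(t):=\eps R\,\chi(t/\delta-j+1),\quad j=1,\dots,m.
\]
For $j\ge1$, the support of $b_j$ lies in the cell $((j-1)\delta,j\delta)$, and
$|b_j^{(\nu)}|\le\eps RA\delta^{-\nu}\le M$. Market $j$ has the costs
\[
h_1(t):=\alpha t-\beta t^2-b_j(t),\qquad
h_i(t):=(\alpha+2\eps)t-\beta t^2\quad(i\ge2).
\]
Thus $|\varphi_i^{(\nu)}|\le M$. The potential is
\[
\gamma(x)=\beta\sum_{i<l}x_ix_l+2\eps\sum_{i\ge2}x_i-b_j(x_1),
\]
so $\gamma(0)=0$ and $\underline\gamma\ge-\eps R$.

Let $x$ be a global $\eps$-equilibrium of market $j\ge1$. By \eqref{eq:exact}, a firm $i\ge2$
gains at least $2\eps x_i$ by moving to $0$, so $x_i=0$. The profit of firm $1$ at
production $t$ is then $b_j(t)$. If $x_1$ were outside cell $j$, this firm could gain $\eps R$
by a move of length at most $R/2$. Hence $x_1$ lies in cell $j$.

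Fix the random seed and run the method on market $0$. The first coordinates of its
evaluation points and of its output meet at most $N+1$ cells. For any other cell $j$,
the run on market $j$ is identical, and its output is wrong. The success probability,
averaged over $j=1,\dots,m$, is therefore at most $(N+1)/m$. This gives $N\ge m/2-1$ and
proves the claim.
\end{proof}

\begin{remark}\label{re:optimal}
For $\nu=2$ these markets satisfy (A1) with $L_h=M+2\beta$ and \eqref{eq:L} with $L=M$.
Hence, whenever $L_h\ge4\beta$, the worst-case number of evaluations needed for a global
$\eps$-equilibrium on boxes of diameter at most $R$ is $\Theta(\sqrt{L_hR/\eps})$ as $\eps\to0$,
uniformly in $n$. For $M=2\beta$ the costs are concave, so the leading term
$\sqrt{\beta R/\eps}$ for concave costs is optimal too. Taking $R=\Delta/\eps$ shows that the term
$\sqrt{L\Delta}/\eps$ cannot be improved. For $\nu\ge3$ one can take $L_h=2\beta+MR^{\nu-2}$, so the
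leading term of Theorem~\ref{th:smooth} is also optimal.

The lower bound concerns global equilibria. Stationarity alone is easier for one
firm, where bisection applies, and we do not know its optimal exponent for general
$n$. We also do not know whether the factor $\omega$ is necessary when $R<\diam C$.
\end{remark}

\section{Examples}\label{sec:examples}
The two examples below illustrate the guarantees. They are not numerical
experiments, and we have not tried to optimize the constants. Our count of
arithmetic operations per evaluation grows faster with $n$ than the cost of a step
in \cite{QM}. The method is therefore best suited to costs that are expensive to
evaluate, or to problems where a true equilibrium is required.

\medskip
\noindent\textit{Example 1.} The tests in \cite{QM} take $\beta=0.1$, $C_i=[0,10]$ and the costs
\[
h_i(t)=2+1.5\ln(1+c_it),\ \ 1<c_i<2,\qquad\text{or}\qquad
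h_i(t)=4-2e^{-c_it},\ \ 0.1<c_i<0.2 .
\]
Both families are concave, so we can take $L=0.2$, $L_h=6$ and $R=10\sqrt n$. For $\eps\le1$,
Theorem~\ref{th:main} gives an $\eps$-stationary global $\eps$-equilibrium with
$O(n^{1/4}\eps^{-1/2})$ evaluations. The bound \eqref{eq:old} for stationarity is
$O(n\Delta\eps^{-2})$. All derivatives of these costs are bounded on $C_i$, so for fixed $n$
Theorem~\ref{th:smooth} gives $O(\eps^{-1/\nu})$ for every $\nu$.

\medskip
\noindent\textit{Example 2.} Let $\alpha=10$, $\beta=1$, $C_i=[0,10]$ and $h_i(t)=\ln(1+20t)$. Every
partial derivative of $\gamma$ at the origin equals $10$. The origin is thus stationary, and
the method of \cite{QM} started there never moves. However, any firm gains
$25-\ln101>20$ by producing $5$ units, so the origin is not a global $\eps$-equilibrium for
any $\eps\le4$. From the same starting point, with $R=10\sqrt n$, Algorithm~\ref{alg:main}
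returns a global $\eps$-equilibrium for every $\eps>0$.

\end{document}
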